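\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\lcb}{\mathsf{LCB}}
\newcommand{\ucb}{\mathsf{UCB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\oP}{\overline{P}}
\newcommand{\db}{d^{\mathsf b}}

\title{Minimax Sample Complexity of\\ Controlling Rare Events to Relative Accuracy}
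\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many transition samples are needed to maximize or minimize the probability of an event in a Markov decision process up to a factor $1\pm\eps$, when the optimal probability $v$ may be exponentially small. Additive guarantees require a sample size of at least order $1/v$. Entrywise perturbation theory avoids this, but requires a sample size cubic in the number of states.

We determine the minimax sample complexity under either of two local conditions. Suppose there are $S$ states and $A$ actions. Let $L$ bound the expected length of an optimally controlled trajectory \emph{conditioned on the event}, and let $k=\min\{\log(e/v),L\}$. Up to logarithmic factors, the sample complexity with a generative model is
\[
\begin{cases}
\dfrac{SA\,\kappa Lk}{\eps^2} & \text{if one step raises the optimal value by at most a factor $\kappa$},\\[3mm]
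\dfrac{SA}{\eps^2}\min\Big\{Lk+\dfrac{k^2}{p},\ \dfrac{S^2}{p}\Big\} & \text{if all nonzero transition probabilities are at least $p$}.
\end{cases}
\]
The lower bounds hold when $\log\kappa\le k\le S$ and when $k\ge\log(1/p)$, respectively. In the first case, minimization needs to know the possible successors of each state-action pair, and we show that such information cannot be dispensed with. For maximization we also obtain the optimal offline rate, with coverage required only along successful trajectories. No discounting or mixing is assumed. The algorithms run pessimistic value iteration on a geometric grid.
\end{abstract}

\section{Introduction}

Many decision problems are judged by the probability of something that almost never happens. The operator of a queueing network wants to make overflow as unlikely as possible. A tester wants to steer a well-engineered system into failure. A search procedure wants to complete a long chain of unreliable steps. In each case one policy may achieve probability $10^{-9}$ and another $10^{-12}$, and the learner's job is to tell them apart. The relevant notion of accuracy is therefore \emph{relative}.

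Estimating a probability $v$ by running complete episodes takes about $1/v$ of them. A model-based learner can hope to do far better, since a rare event is often a sequence of ordinary transitions, each of which is easy to observe. \citet{cheng2024} confirmed this asymptotically for the evaluation of a fixed policy. This paper addresses the finite-sample problem of choosing the policy.

\subsection{Challenges: vanishing values and compounding errors}

\begin{itemize}
\item \emph{Vanishing values.} A Bernstein confidence bound based on $n$ samples contains a term of order $1/n$, which accounts for outcomes that have not been seen. This term swamps the value unless $n\gtrsim1/v$. The confidence bounds must instead adapt to the local size of a value function that spans many orders of magnitude.
\item \emph{Compounding errors.} Relative errors multiply along a trajectory, and a planner selects the actions whose errors are most favorable. Without discounting there is no contraction to limit this effect, and poor policies can run for exponentially long.
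\end{itemize}

\subsection{Limitations of earlier results}\label{sec:prior}

\paragraph{Additive theory.} The minimax sample complexity of additive accuracy is known for generative models \citep{azar2013,agarwal2020,li2024breaking} and for offline data \citep{li2024settling}. With values scaled to $[0,1]$ and effective horizon $H$, asking for additive error $\eps v$ gives $\widetilde O(H/(v^2\eps^2))$ samples per state-action pair. Variance-dependent analyses, such as that of \citet{zanette2019}, improve $1/v^2$ to $1/v$. Both are exponential in $\log(1/v)$.

\paragraph{Entrywise perturbation theory.} By the matrix-forest formula, an absorption probability of a chain with $S$ transient states is a ratio of two polynomials in the transition probabilities, each of degree $S$ and with nonnegative coefficients \citep[Chapter~6]{freidlin2012}; see also \citet{ocinneide1993} and \citet{solan2003}. Changing each transition probability by a factor in $[e^{-\eta},e^{\eta}]$ therefore changes the value of every stationary policy by a factor in $[e^{-2S\eta},e^{2S\eta}]$. If all nonzero transition probabilities are at least $p$, the Chernoff bound gives $\eta=\widetilde O(1/\sqrt{pn})$. Planning in the empirical model thus achieves relative accuracy $\eps$ with
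\begin{equation}\label{eq:plugin}
n=\widetilde O\Big(\frac{S^2}{p\,\eps^2}\Big)
\end{equation}
samples per pair. This is the best earlier guarantee for control that we know of without a polynomial dependence on $1/v$. It charges every pair for the size of the whole state space, and it deteriorates with the smallest entry of the kernel.

\paragraph{Rare-event prediction.} \citet{cheng2024} prove a central limit theorem for least-squares temporal difference learning. Under a connectivity condition, they bound its relative asymptotic variance by a polynomial in $S$. Their results concern a fixed Markov chain.

\paragraph{Summary.} These results leave the following question open.
\begin{quote}\em
How many samples does it take to control a rare event to relative accuracy, and how does this number depend on the rarity of the event?
\end{quote}

\subsection{Main contributions}

We answer the question for both \emph{attainment}, where the probability is maximized, and \emph{avoidance}, where it is minimized. Table~\ref{tab:summary} compares the bounds.

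\begin{itemize}
\item For attainment, we prove an instance-dependent relative-error bound that holds for every kernel and every allocation of samples (Theorem~\ref{thm:instance}). It yields the two rates in the table. It also yields the offline rate $\widetilde O(SC\kappa Lk/\eps^2)$, where $C$ measures coverage of the successful trajectories of one policy (Theorem~\ref{thm:attain}).
\item For avoidance, we obtain the same two rates with a generative model (Theorem~\ref{thm:avoid}).
\item We prove lower bounds for both objectives, valid under adaptive sampling (Theorems~\ref{thm:lower} and~\ref{thm:lower-avoid}). They match our upper bounds up to logarithmic factors, except when $S$ is so small that \eqref{eq:plugin} is better. In that case they match \eqref{eq:plugin}.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
result & condition & samples per state-action pair\\
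\midrule
additive minimax theory & effective horizon $H$ & $H/(v^2\eps^2)$\\
entrywise perturbation & smallest transition $p$ & $S^2/(p\eps^2)$\\
\midrule
Theorems~\ref{thm:attain} and~\ref{thm:avoid} & one-step ratio $\kappa$ & $\kappa Lk/\eps^2$\\
lower bound (this paper) & one-step ratio $\kappa$ & $\kappa Lk/\eps^2$\\
\midrule
Theorems~\ref{thm:attain} and~\ref{thm:avoid} & smallest transition $p$ & $(Lk+k^2/p)/\eps^2$\\
lower bound (this paper) & smallest transition $p$ & $\min\{Lk+k^2/p,\ S^2/p\}/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for relative accuracy $\eps$, without logarithmic factors. Here $k\le\log(e/v)$.}
\label{tab:summary}
\end{table}

\paragraph{Why rarity costs only a logarithm.} The relative statistical error at a state is large only if conditioning on the event substantially changes the transition out of that state. Measured in relative entropy, these changes add up to at most $\log(1/v)$ along a conditioned trajectory. This budget plays the role that the law of total variance plays in additive theory.

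\subsection{Notation}

For a distribution $P$ and a function $f$, we write $Pf$, $\Var_P(f)$ and $\sigma_P(f)$ for the mean, variance and standard deviation. Inequalities, products, minima and powers of vectors are taken entrywise. We abbreviate a state-action pair by $z$. The notation $\widetilde O$ hides logarithms of $S$, $A$, the sample size, the inverse failure probability $1/\delta$, and the grid parameter $B$ of Section~\ref{sec:alg-attain}.

\section{Algorithm and theory: attaining a rare event}

\subsection{Models and assumptions}\label{sec:model}

\paragraph{The decision process.} The state space $\cS$ has size $S$ and the action space $\cA$ has size $A$. Each pair $z$ has an unknown transition law $P_z$ on $\cS$, and known numbers $r(z),\gamma(z)\ge0$ with $r(z)+\gamma(z)\le1$. When $z$ is played, the episode ends in the outcome $\top$ with probability $r(z)$. With probability $\gamma(z)$ it continues from a state drawn from $P_z$. Otherwise it ends in the outcome $\bot$. We write $\oP_z$ for the resulting law on $\cS\cup\{\top,\bot\}$.

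Let $\cE$ be the event that the episode ends in $\top$, and let $\tau$ be the number of actions played. The value of a policy $\pi$ is $V^\pi(s)=\PP^\pi_s(\cE)$, with $V^\pi(\top)=1$ and $V^\pi(\bot)=0$. For a deterministic stationary policy, $V^\pi$ is the least nonnegative solution of
\begin{equation}\label{eq:bellman}
V(s)=r(z)+\gamma(z)P_zV,\qquad z=(s,\pi(s)).
\end{equation}
It is the limit of the iterates of the right-hand side started from zero. Both the largest and the smallest value are attained by deterministic stationary policies \citep[Chapter~10]{baier2008}. For an initial distribution $\rho$, put $V^\pi(\rho)=\rho V^\pi$.

Undiscounted reachability is the case where $(r,\gamma)=(1,0)$ on a target set and $(r,\gamma)=(0,1)$ elsewhere. Discounted problems are the case where $\gamma$ is constant and $r$ is $1-\gamma$ times the reward.

\paragraph{Data.} We observe $N(z)$ independent draws from each $P_z$, and $N=\sum_zN(z)\ge2$ draws in total. In the \emph{generative} setting, our algorithms use $N(z)=n$ for all $z$. In the \emph{offline} setting, the $N$ pairs are drawn independently from an unknown distribution $\db$.

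\paragraph{Complexity parameters.} Fix a deterministic stationary comparator $\pi$ with $v=V^\pi(\rho)>0$. The main case is that $\pi$ is optimal, but the upper bounds do not need this.

\begin{definition}[Length and rarity]
Let $1\le k\le L$. The policy $\pi$ has \emph{length at most $L$ and rarity at most $k$} if
\[
\E^\pi_s[\tau\mid\cE]\le L\ \text{ whenever }V^\pi(s)>0,
\qquad\text{and}\qquad \min\{\log(1/v),L\}\le k.
\]
\end{definition}

If the event hinges on a single transition of probability $v$, order $1/v$ samples are unavoidable. Each of the next two conditions limits how much can happen in one step.

\begin{assumption}[One-step ratio]\label{as:kappa}
For some $\kappa\ge1$, we have $\gamma(z)V^\pi(s')\le\kappa V^\pi(s)$ for all $s$ and all $s'$ in the support of $P_z$, where $z=(s,\pi(s))$.
\end{assumption}

\begin{assumption}[Smallest transition]\label{as:p}
Every nonzero entry of every $P_z$ is at least $p$.
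\end{assumption}

Assumption~\ref{as:kappa} concerns only the comparator, and it allows dense kernels with arbitrarily small entries. Assumption~\ref{as:p} is common in statistical model checking \citep{ashok2019}. We need only one of the two, and we set
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}\kappa Lk&\text{under Assumption~\ref{as:kappa}},\\ Lk+k^2/p&\text{under Assumption~\ref{as:p}}.\end{cases}
\end{equation}

Let $m(s)$ be the expected number of visits to $s$ under $\pi$, starting from $\rho$ and conditioned on $\cE$. Then $1\le\|m\|_1\le L$.

\begin{definition}[Conditional concentrability]
With the convention $0/0=0$, define
\[
C^\pi=\max_s\frac{m(s)/\|m\|_1}{\db(s,\pi(s))}.
\]
\end{definition}

This is the single-policy coefficient of \citet{rashidinejad2021}, with the occupancy measure conditioned on the event.

\paragraph{Goal.} We seek a policy $\hpi$ with $V^{\hpi}(\rho)\ge(1-\eps)v$.

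\subsection{Algorithm: lower value iteration on a geometric grid}\label{sec:alg-attain}

\paragraph{The grid.} The algorithm takes $\delta\in(0,1)$ and a number $B\ge1$. Here $e^{-B}$ is the smallest probability that it is asked to resolve. Define
\[
\cG=\{0\}\cup\big\{e^{-j/N}:j=0,1,\dots,\lceil N(B+2\log N)\rceil\big\},
\qquad \ell=\log\frac{5SAN|\cG|}{\delta}.
\]
Since $\ell=O(\log(SANB/\delta))$, a very crude choice of $B$ is harmless. The smallest positive grid point satisfies $u_{\min}\le e^{-B}/N^2$. For $y\ge0$, let $\lfloor y\rfloor_\cG$ be the largest grid point that is at most $y$, and let $\lceil y\rceil_\cG$ be the smallest grid point that is at least $\min\{y,1\}$. Then
\begin{equation}\label{eq:round}
\lfloor y\rfloor_\cG\ge e^{-1/N}y-u_{\min}\quad(0\le y\le1),
\qquad
\lceil y\rceil_\cG\le\max\{e^{1/N}y,\,u_{\min}\}\quad(y\ge0).
\end{equation}

\paragraph{A scale-free lower confidence bound.} Let $s'_1,\dots,s'_{N(z)}$ be the samples of $z$, and let $\Lambda=\{2^{-j}:1\le j\le\lceil\log_2N\rceil\}$. For $f\ge0$, define the betting bound \citep{waudby2024}
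\[
\lcb_z(f)=\sup\Big\{\mu>0:\ \max_{\lambda\in\Lambda}\sum_{i=1}^{N(z)}\log\Big(1-\lambda+\lambda\frac{f(s'_i)}{\mu}\Big)>\ell\Big\},
\]
with $\sup\emptyset=0$. The sum is nondecreasing in $f$ and nonincreasing in $\mu$. Hence $\lcb_z$ is monotone and can be evaluated by a one-dimensional search. Also $0\le\lcb_z(f)\le\max f$.

\begin{lemma}\label{lem:lcb}
Fix $f\ge0$ and a pair $z$ with $N(z)\ge1$. With probability at least $1-2Ne^{-\ell}$,
\[
P_zf-12\,\sigma_{P_z}(f)\sqrt{\frac{\ell}{N(z)}}-32\,(P_zf)\frac{\ell}{N(z)}\ \le\ \lcb_z(f)\ \le\ P_zf.
\]
\end{lemma}

The point is that the last error term scales with the mean of $f$ and not with its range.

\paragraph{The algorithm.} Define
\begin{equation}\label{eq:Tlow}
(\cT_-V)(s)=\Big\lfloor e^{-1/N}\max_a\big\{r(s,a)+\gamma(s,a)\lcb_{s,a}(V)\big\}\Big\rfloor_\cG .
\end{equation}
\begin{quote}
\textbf{Algorithm 1.} Starting from $V=0$, apply $\cT_-$ until the vector stops changing, and call the result $\hV$. Return a deterministic policy $\hpi$ that attains the maximum in \eqref{eq:Tlow} at $V=\hV$.
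\end{quote}

The next lemma shows that the algorithm terminates. Its last part shows that the samples of one state affect $\hV$ only through a single grid point.

\begin{lemma}\label{lem:lattice}
Let $\cT:[0,\infty)^\cS\to\cG^\cS$ be monotone. Its iterates from zero reach a fixed point $\hV$ within $S|\cG|$ steps. Moreover:
\begin{enumerate}
\item[(a)] If $W\ge0$ and $\cT W\le W$, then $\hV\le W$.
\item[(b)] For $s\in\cS$ and $u\in\cG$, replace the $s$-th coordinate of $\cT$ by the constant $u$, and let $V^{s,u}$ be the fixed point reached from zero by this modified map. Then $\hV=V^{s,\hV(s)}$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:lcb} and~\ref{lem:lattice} are proved in Appendix~\ref{app:aux}.

\subsection{Performance guarantees}

For a state with $V^\pi(s)>0$, write $z=(s,\pi(s))$ and define
\[
\chi_s=\frac{\gamma(z)\sigma_{P_z}(V^\pi)}{V^\pi(s)},\qquad
\kappa_s=\max\Big\{1,\max_{s':P_z(s')>0}\frac{\gamma(z)V^\pi(s')}{V^\pi(s)}\Big\},\qquad
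n_s=\max\{N(z),\ell\}.
\]
Sums weighted by $m$ run over these states only.

\begin{theorem}\label{thm:instance}
Fix any counts $\{N(z)\}$, and suppose $v\ge e^{-B}$. With probability at least $1-\delta/2$, the output of Algorithm~1 satisfies $V^{\hpi}(\rho)\ge(1-24\Phi_1-400\Phi_2)\,v$, where
\[
\Phi_1=\sum_sm(s)\,\chi_s\sqrt{\frac{\ell}{n_s}},\qquad
\Phi_2=\sum_sm(s)\,\kappa_s\frac{\ell}{n_s}.
\]
\end{theorem}

\begin{theorem}\label{thm:attain}
There is a universal constant $c$ such that the following holds. Let $\eps\in(0,1]$ and $v\ge e^{-B}$, and let $\pi$ have length at most $L$ and rarity at most $k$. In each of the following cases, Algorithm~1 achieves $V^{\hpi}(\rho)\ge(1-\eps)v$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The data are generative, Assumption~\ref{as:kappa} or~\ref{as:p} holds, and $n\ge c\,\Gamma\ell/\eps^2$.
\item[(b)] The data are offline, Assumption~\ref{as:kappa} holds, $C^\pi\le C$, and $N\ge c\,SC\kappa Lk\,\ell/\eps^2$.
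\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:analysis-attain}. In the lower bounds, a learner knows $r$, $\gamma$, $\rho$ and the supports of all transition laws. It draws at most $N$ samples and returns a stationary, possibly randomized, policy. With a generative model it may choose the sampled pairs adaptively.

\begin{theorem}\label{thm:lower}
There is a universal constant $c'>0$ such that the following holds. Let $S\ge8$, $A\ge2$, $L\ge2$, $1\le k\le L$ and $0<\eps\le1/256$. In each case below, every learner has $V^{\hpi}(\rho)<(1-\eps)v$ with probability at least $1/7$ on some instance. The optimal policy $\pi$ of this instance has value $v$, length at most $L$ and rarity at most $k$.
\begin{enumerate}
\item[(a)] The learner has a generative model, $\kappa\ge4$, $\log\kappa\le k\le S$, and
\[
N\le\frac{c'SA\,\kappa Lk}{\eps^2\log\kappa}.
\]
The instance satisfies Assumption~\ref{as:kappa}.
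\item[(b)] The learner has a generative model, $p\le1/8$, $k\ge\log(1/p)$, and
\[
N\le\frac{c'SA}{\eps^2\log^2(1/p)}\min\Big\{Lk+\frac{k^2}{p},\ \frac{S^2}{p}\Big\}.
\]
The instance satisfies Assumption~\ref{as:p}.
\item[(c)] The data are offline, $A=2$, $C\ge4$, $\kappa$ and $k$ are as in (a), and
\[
N\le\frac{c'SC\,\kappa Lk}{\eps^2\log\kappa}.
\]
The instance satisfies Assumption~\ref{as:kappa} and $C^\pi\le C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The conditions $k\ge\log\kappa$ and $k\ge\log(1/p)$ allow the event to be at least as rare as one unlikely step.

\paragraph{Implications.}
\begin{itemize}
\item \emph{Optimality.} Parts (a) and (c) of Theorem~\ref{thm:lower} match Theorem~\ref{thm:attain}. Part (b) matches the better of Theorem~\ref{thm:attain} and \eqref{eq:plugin}. In particular, the dependence on $\log(1/v)$ cannot be removed.
\item \emph{Linear dependence on the state space.} The total sample size $\widetilde O(SA\Gamma/\eps^2)$ is linear in $S$ for every $\eps\in(0,1]$. Policies other than the comparator may have arbitrarily long trajectories. Algorithm~1 does not need to know $L$, $k$, $\kappa$, $p$ or $C$.
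\item \emph{Coverage of successful trajectories.} The offline bound weights states by how often successful trajectories visit them. States visited only on failing trajectories need no data, although such trajectories may carry almost all of the probability.
\end{itemize}

\section{Algorithm and theory: avoiding a rare event}

\subsection{Models and assumptions}

We keep the model of Section~\ref{sec:model}, with generative data. The goal is now $V^{\hpi}(\rho)\le(1+\eps)v$.

\paragraph{The need for information about successors.} In attainment, it is conservative to ignore a transition that has never been observed. In avoidance it is not, as the following example shows.

Let $v\le1/2$ and $\eps\le1/8$. State 2 has $(r,\gamma)=(v,0)$, and state 3 has $(r,\gamma)=(1,0)$. The initial state has $(r,\gamma)=(0,1)$ and two actions. The safe action always leads to state 2. The unsafe action leads to state 3 with probability $8\eps v$, and otherwise to state 2. The optimal policy has $L=2$ and $\kappa=1$. A policy that puts weight at least $1/2$ on the unsafe action has value at least $(1+2\eps)v$.

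Run a learner on the model in which both actions are safe. With probability at least $1/2$, it puts weight at least $1/2$ on one particular action. Now make that action unsafe. If $N\le1/(16\eps v)$, each transcript of the safe model keeps at least a fraction $(1-8\eps v)^N\ge1/2$ of its probability. The learner therefore fails with probability at least $1/4$.

Assumption~\ref{as:kappa} alone thus cannot remove the factor $1/v$. We strengthen it as follows, still with $\Gamma=\kappa Lk$.

\begin{assumption}[One-step ratio on known neighborhoods]\label{as:nbr}
The learner knows sets $\cN_z\subseteq\cS$ that contain the supports of the laws $P_z$. For some $\kappa\ge1$, we have $\gamma(z)V^\pi(s')\le\kappa V^\pi(s)$ for all $s$ and all $s'\in\cN_z$, where $z=(s,\pi(s))$.
\end{assumption}

Under Assumption~\ref{as:p} no neighborhoods need to be given. We then let $\cN_z$ be the set of observed successors of $z$.

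\subsection{Algorithm: upper value iteration on a geometric grid}

Let $\hP_z$ be the empirical transition law, and keep $\cG$ and $\ell$ as before. For $f\ge0$, define
\[
M_z(f)=\max_{s'\in\cN_z}f(s'),\qquad
\ucb_z(f)=\hP_zf+\sqrt{\frac{8\ell}{n}\Var_{\hP_z}(f)+\Big(\frac{8\ell}{n}M_z(f)\Big)^2}.
\]
As in the Bernstein operators of \citet{zhang2021} and \citet{li2024settling}, the range term is large enough to make the bound monotone. Here the range is taken over the neighborhood only.

\begin{lemma}\label{lem:ucb}
The map $\ucb_z$ is monotone on nonnegative vectors. Suppose that $n\ge2$ and that $\cN_z$ is a fixed set containing the support of $P_z$. For a fixed $f\ge0$, each of the two inequalities
\[
P_zf\ \le\ \ucb_z(f)\ \le\ P_zf+5\,\sigma_{P_z}(f)\sqrt{\ell/n}+12\,M_z(f)\,\ell/n
\]
holds with probability at least $1-2e^{-\ell}$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. Define
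\begin{equation}\label{eq:Tup}
(\cT_+V)(s)=\Big\lceil\min_a\big\{r(s,a)+\gamma(s,a)\ucb_{s,a}(V)\big\}\Big\rceil_\cG .
\end{equation}
\begin{quote}
\textbf{Algorithm 2.} Starting from $V=0$, apply $\cT_+$ until the vector stops changing, and call the result $\hV$. Return a deterministic policy $\hpi$ that attains the minimum in \eqref{eq:Tup} at $V=\hV$.
\end{quote}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:avoid}
There is a universal constant $c$ such that the following holds. Let $\eps\in(0,1]$, and let $\pi$ have length at most $L$ and rarity at most $k$. Suppose that Assumption~\ref{as:p} or~\ref{as:nbr} holds, and that every nonzero $V^\pi(s)$ is at least $e^{-B}$. If $n\ge c\,\Gamma\ell/\eps^2$, then Algorithm~2 achieves $V^{\hpi}(\rho)\le(1+\eps)v$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Section~\ref{sec:analysis-avoid}. The smallest nonzero value enters the sample size only through a double logarithm. Under Assumption~\ref{as:p}, one can always take $B=1+S\log(1/(p\omega))$, where $\omega$ is the smallest nonzero entry of $r$ and $\gamma$. This follows by considering a shortest path to $\top$.

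\begin{theorem}\label{thm:lower-avoid}
Parts (a) and (b) of Theorem~\ref{thm:lower} also hold for avoidance, with the conclusion $V^{\hpi}(\rho)>(1+\eps)v$. The instances in (a) satisfy Assumption~\ref{as:nbr}. In both parts, every nonzero optimal value is at least $e^{-k}/S$.
\end{theorem}

\paragraph{Implications.}
\begin{itemize}
\item \emph{The two objectives have the same rate.} Once the possible successors are known or can be learned, avoidance and attainment have the same minimax sample complexity up to logarithmic factors.
\item \emph{Exponential utility.} Consider an $H$-step problem with rewards in $[0,1]$ and total reward $R$, where the state includes the time step. Suppose we want to maximize $\beta^{-1}\log\E e^{\beta R}$. Add a final state with $(r,\gamma)=(1,0)$, and set $r=0$ elsewhere. For $\beta>0$, the choice $\gamma=e^{-\beta(1-\text{reward})}$ gives an attainment problem. For $\beta<0$, the choice $\gamma=e^{\beta\cdot\text{reward}}$ gives an avoidance problem. In both, $L=H+1$ and all values are at least $e^{-|\beta|H}$. Relative accuracy $|\beta|\eps/2$ gives additive accuracy $\eps$ for the utility. Hence, under Assumption~\ref{as:p}, with $1/H\le|\beta|\le1$ and $\eps\le1/|\beta|$, it suffices to have
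\[
n=\widetilde O\Big(\frac{H^2}{\eps^2}\Big(\frac1{|\beta|}+\frac1p\Big)\Big).
\]
Without a local condition, learning with this utility has a cost exponential in $|\beta|H$ \citep{fei2020}.
\end{itemize}

\section{Related works}

\paragraph{Rare-event simulation.} Importance sampling estimates small probabilities by changing the dynamics, and its ideal proposal is the chain conditioned on the event. Subsolutions and Lyapunov inequalities are standard tools for analyzing it \citep{dupuis2007,blanchet2008}, and our comparison function in Section~\ref{sec:analysis-avoid} is of this kind. \citet{frank2008} use importance sampling in reinforcement learning, with a simulator whose rare-event probabilities can be adjusted. Our learner sees only unmodified transitions, and the conditioned chain appears only in the analysis.

\paragraph{Leave-one-out analysis and pessimism.} \citet{agarwal2020} decouple an empirical value function from the samples of one state by making that state absorbing and covering its possible values. \citet{li2024settling} carry this argument over to a monotone pessimistic operator, and control the resulting variance terms by a self-bounding inequality. We use both techniques. Their decoupling relies on contraction. We replace it by Lemma~\ref{lem:lattice}(b), a form of the elimination principle for least fixed points \citep{bekic1984}, and we apply self-bounding to relative errors under the conditioned chain. \citet{zurek2025} give additive single-policy guarantees for pessimistic value iteration in the average-reward setting.

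\paragraph{Confidence bounds by betting.} The functional $\lcb_z$ is a standard betting construction \citep{waudby2024}. Its variance-adaptive behavior for unbounded nonnegative variables was used in offline contextual bandits by \citet{ryu2025}. We include a short proof of the version that we need.

\section{Analysis: attaining a rare event}\label{sec:analysis-attain}

Throughout this section, $V=V^\pi$ and $\cS_+=\{s\in\cS:V(s)>0\}$.

\subsection{Preliminary facts}

\paragraph{The conditioned chain.} For $s\in\cS_+$, define
\[
w_s(y)=\frac{V(y)}{V(s)},\qquad Q_s(y)=\oP_{s,\pi(s)}(y)\,w_s(y).
\]
By \eqref{eq:bellman}, $Q_s$ is a distribution on $\cS_+\cup\{\top\}$. Let $(s_t)_{t\ge1}$ be the chain with these transitions and initial law $\rho(s)V(s)/v$. Write $\PP^Q$ and $\E^Q$ for its law and expectation. The ratios $w_s$ telescope along any path to $\top$, so $\PP^Q$ is the law of the original trajectory conditioned on $\cE$. Its expected visit counts are therefore $m$.

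The outcome $\top$ is accessible from every state of the finite set $\cS_+$, so the absorption time has finite mean. For any $\varphi:\cS_+\cup\{\top\}\to\mathbb R$ and any stopping time $\nu$ no later than absorption, optional stopping gives
\begin{equation}\label{eq:dynkin}
\E^Q\sum_{t<\nu}\big(Q_{s_t}\varphi-\varphi(s_t)\big)=\E^Q\varphi(s_\nu)-\E^Q\varphi(s_1).
\end{equation}

\paragraph{One-step estimates.} The following lemma is also used for avoidance.

\begin{lemma}\label{lem:onestep}
Fix a pair $z$ and a function $w\ge0$ with $\oP_zw=1$. Put
\[
h=\oP_z(\sqrt w-1)^2,\qquad \kappa_w=\max\Big\{1,\ \gamma(z)\max_{s':P_z(s')>0}w(s')\Big\}.
\]
Then $h\le2$ and $\gamma(z)^2P_z(w-1)^2\le4\kappa_wh$. Under Assumption~\ref{as:p}, we also have $\kappa_w\le\min\{1/p,\ 2+2h/p\}$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(z)$. First, $h=2-2\oP_z\sqrt w\le2$. On the support of $P_z$ we have $\gamma(\sqrt w+1)^2\le4\kappa_w$, and so
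\[
\gamma^2P_z(w-1)^2\le4\kappa_w\,\gamma P_z(\sqrt w-1)^2\le4\kappa_wh.
\]
If $P_z(s')\ge p$, then $\gamma p\,w(s')\le1$ and $\gamma p(\sqrt{w(s')}-1)^2\le h$. The last claim follows from these two bounds and the inequality $w\le2+2(\sqrt w-1)^2$.
\end{proof}

\begin{lemma}[Entropy budget]\label{lem:budget}
Let $h_s=\oP_{s,\pi(s)}(\sqrt{w_s}-1)^2$. Then $\sum_sm(s)h_s\le\min\{\log(1/v),2L\}\le2k$.
\end{lemma}

\begin{proof}
The bound $2L$ follows from $h_s\le2$. For the other bound, the inequality $\log w\ge2(1-w^{-1/2})$ gives
\[
h_s\le Q_s\log w_s=Q_s\log V-\log V(s).
\]
Apply \eqref{eq:dynkin} with $\varphi=\log V$ and with $\nu$ the absorption time. Jensen's inequality then gives
\[
\sum_sm(s)h_s\le\E^Q\log\frac1{V(s_1)}\le\log\sum_{s\in\cS_+}\frac{\rho(s)}{v}\le\log\frac1v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

\paragraph{Step 1: decoupling.} Apply Lemma~\ref{lem:lattice} to $\cT_-$. Only the $s$-th coordinate of $\cT_-$ uses samples from state $s$. Thus, for each fixed $u\in\cG$, the vector $V^{s,u}$ is independent of these samples.

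The proof of Lemma~\ref{lem:lcb} bounds the failure probabilities of its upper and lower inequalities separately, by $|\Lambda|e^{-\ell}$ and $e^{-\ell}$. For each $z=(s,a)$ and $u\in\cG$, apply the upper inequality to $V^{s,u}$ and the lower inequality to $\min\{V^{s,u},V\}$. All of them hold with probability at least $1-2SAN|\cG|e^{-\ell}\ge1-\delta/2$.

On this event, take $u=\hV(s)$ and use Lemma~\ref{lem:lattice}(b). With $f=\min\{\hV,V\}$, we obtain
\begin{align}
\lcb_z(\hV)&\le P_z\hV,\label{eq:valid}\\
\lcb_z(f)&\ge P_zf-12\,\sigma_{P_z}(f)\sqrt{\ell/N(z)}-32(P_zf)\,\ell/N(z)\label{eq:tight}
\end{align}
for every $z$ with $N(z)\ge1$. If $N(z)=0$, then $\lcb_z=0$ and \eqref{eq:valid} still holds. The rest of the proof is deterministic.

\paragraph{Step 2: $\hV$ is a lower bound on $V^{\hpi}$.} Let $r^{\hpi}$ be the vector with entries $r(s,\hpi(s))$, and let $K$ be the substochastic matrix with rows $\gamma(s,\hpi(s))P_{s,\hpi(s)}$. By \eqref{eq:Tlow} and \eqref{eq:valid}, we have $\hV\le e^{-1/N}(r^{\hpi}+K\hV)$. Iterating $t$ times gives
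\[
\hV\le\sum_{j<t}K^jr^{\hpi}+e^{-t/N}K^t\hV .
\]
Letting $t\to\infty$ yields $f\le\hV\le V^{\hpi}$.

\paragraph{Step 3: a recursion for the relative deficit.} Put $x(s)=1-f(s)/V(s)\in[0,1]$ for $s\in\cS_+$, and put $x=0$ elsewhere, including at $\top$. Define
\[
e(s)=12\sqrt{\frac{\ell}{n_s}}\Big(\chi_s+\sqrt{\kappa_s\Var_{Q_s}(x)}\Big)+35\,\frac{\ell}{n_s}.
\]
We claim that
\begin{equation}\label{eq:recursion}
x(s)\le Q_sx+e(s)\qquad\text{whenever }V(s)\ge v/N.
\end{equation}

Write $z=(s,\pi(s))$, $r=r(z)$ and $\gamma=\gamma(z)$. If $N(z)<\ell$, then $e(s)\ge35$ and the claim is trivial. If $\hV(s)\ge V(s)$, then $x(s)=0$ and it is again trivial. In the remaining case, $n_s=N(z)$ and $f(s)=\hV(s)$. Monotonicity of $\lcb_z$ and \eqref{eq:round} give
\[
f(s)\ge e^{-2/N}\big(r+\gamma\,\lcb_z(f)\big)-u_{\min}.
\]
We have $r+\gamma P_zf=V(s)(1-Q_sx)\le V(s)$ and $u_{\min}\le v/N^2\le V(s)/N$. Inserting \eqref{eq:tight} and dividing by $V(s)$ therefore gives
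\begin{equation}\label{eq:pre}
x(s)\le Q_sx+12\,\frac{\gamma\sigma_{P_z}(f)}{V(s)}\sqrt{\frac{\ell}{n_s}}+32\,\frac{\ell}{n_s}+\frac3N .
\end{equation}
To bound the standard deviation, write
\[
\frac{f}{V(s)}=(1-Q_sx)\,w_s-w_s\,(x-Q_sx).
\]
The triangle inequality for standard deviations gives
\[
\frac{\gamma\sigma_{P_z}(f)}{V(s)}
\le\chi_s+\Big(\sum_{s'\in\cS}\gamma w_s(s')\,Q_s(s')\big(x(s')-Q_sx\big)^2\Big)^{1/2}
\le\chi_s+\sqrt{\kappa_s\Var_{Q_s}(x)}.
\]
Since $1/N\le\ell/n_s$, substituting this in \eqref{eq:pre} proves \eqref{eq:recursion}.

\paragraph{Step 4: self-bounding under the conditioned chain.} Let $\nu$ be the first time at which $s_t=\top$ or $V(s_t)<v/N$. By the strong Markov property, the original chain visits a state of value below $v/N$ and then reaches $\top$ with probability at most $v/N$. Hence $\PP^Q(s_\nu\ne\top)\le1/N$.

Put $\Xi=\E^Q\sum_{t<\nu}e(s_t)$, which is finite. By \eqref{eq:recursion} and \eqref{eq:dynkin} with $\varphi=x$,
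\begin{equation}\label{eq:deficit}
1-\frac{\rho f}{v}=\E^Qx(s_1)\le\Xi+\frac1N.
\end{equation}
Since $x$ takes values in $[0,1]$, inequality \eqref{eq:recursion} also gives $x(s)^2-(Q_sx)^2\le2e(s)$. Thus
\[
\Var_{Q_s}(x)\le Q_s(x^2)-x(s)^2+2e(s)
\]
at every state visited before time $\nu$. Now \eqref{eq:dynkin} with $\varphi=x^2$ gives
\[
\E^Q\sum_{t<\nu}\Var_{Q_{s_t}}(x)\le\frac1N+2\Xi\le\Phi_2+2\Xi,
\]
where we used $\Phi_2\ge\|m\|_1/N\ge1/N$. The expected visit counts before time $\nu$ are at most $m$. By the definition of $e$ and the Cauchy--Schwarz inequality,
\[
\Xi\le12\Phi_1+35\Phi_2+12\sqrt{\Phi_2(\Phi_2+2\Xi)}
\le12\Phi_1+47\Phi_2+12\sqrt{2\Phi_2\Xi}
\le12\Phi_1+191\Phi_2+\frac\Xi2 .
\]
Hence $\Xi\le24\Phi_1+382\Phi_2$. The theorem follows from \eqref{eq:deficit} and Step 2.\qed

\subsection{Proof of Theorem~\ref{thm:attain}}

Lemma~\ref{lem:onestep} gives $\chi_s\le2\sqrt{\kappa_sh_s}$. We combine this with Lemma~\ref{lem:budget}, the bound $\|m\|_1\le L$, and the Cauchy--Schwarz inequality.

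\paragraph{Generative data.} Here $n_s=n$. Under Assumption~\ref{as:kappa},
\[
\sum_sm(s)\chi_s\le2\sqrt{2\kappa Lk},\qquad\sum_sm(s)\kappa_s\le\kappa L.
\]
Under Assumption~\ref{as:p}, we have $\kappa_s\le2+2h_s/p$, and so
\[
\sum_sm(s)\chi_s\le2\sum_sm(s)\Big(\sqrt{2h_s}+h_s\sqrt{2/p}\Big)\le4\sqrt{Lk}+4k\sqrt{2/p},
\qquad\sum_sm(s)\kappa_s\le2L+\frac{4k}{p}.
\]
In both cases $\Phi_1\le7\sqrt{\Gamma\ell/n}$ and $\Phi_2\le4\Gamma\ell/n$. Part (a) follows from Theorem~\ref{thm:instance}.

\paragraph{Offline data.} Let $z=(s,\pi(s))$. If $N\db(z)\ge8\ell$, the Chernoff bound gives $N(z)\ge N\db(z)/2$ with probability at least $1-e^{-\ell}$. Otherwise $n_s\ge\ell\ge N\db(z)/8$. So, with probability at least $1-\delta/2$, we have $n_s\ge N\db(z)/8$ for all $s\in\cS_+$. On this event $\sum_sm(s)/n_s\le8SCL/N$, and therefore
\[
\Phi_1\le2\sqrt{\kappa\ell}\Big(\sum_sm(s)h_s\Big)^{1/2}\Big(\sum_s\frac{m(s)}{n_s}\Big)^{1/2}\le8\sqrt{\frac{SC\kappa Lk\,\ell}{N}},
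\qquad\Phi_2\le\frac{8SC\kappa L\ell}{N}.
\]
Given the counts, the observed successors are independent draws from the laws $P_z$. Applying Theorem~\ref{thm:instance} conditionally on the counts proves part (b).\qed

\section{Analysis: avoiding a rare event}\label{sec:analysis-avoid}

This section proves Theorem~\ref{thm:avoid}. Again write $V=V^\pi$. The argument of Section~\ref{sec:analysis-attain} used the fact that a relative deficit is at most one. A relative excess has no such bound, and it may be very large at states whose values are much smaller than $v$. We instead compare $\hV$ with a fixed function close to $V^{1-\lambda}$. The concavity of this power pays for the confidence terms.

\paragraph{Step 1: fixing the neighborhoods.} Under Assumption~\ref{as:p}, there are at most $SA/p\le SAN$ possible transitions. Each is missed with probability at most $e^{-np}\le e^{-\ell}$. Except with probability $\delta/5$, the algorithm therefore behaves exactly as if it had been given the true supports. We analyze that version, so that under either assumption the sets $\cN_z$ are deterministic.

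\paragraph{Step 2: $\hV$ is an upper bound on $V^{\hpi}$.} Apply Lemma~\ref{lem:lattice} to $\cT_+$. For each $z=(s,a)$ and $u\in\cG$, apply the first inequality of Lemma~\ref{lem:ucb} to $V^{s,u}$, which is independent of the samples of $z$. Except with probability $2SA|\cG|e^{-\ell}\le2\delta/5$, this gives $P_z\hV\le\ucb_z(\hV)$ for all $z$. Since $r(z)+\gamma(z)P_z\hV\le1$, it follows that
\[
\hV(s)\ge r(z)+\gamma(z)P_z\hV,\qquad z=(s,\hpi(s)).
\]
The Bellman iterates of $\hpi$ started from zero thus stay below $\hV$. Hence $V^{\hpi}\le\hV$.

\paragraph{Step 3: the comparison function.} Set $\theta=\eps/(4L)$. Set $\lambda=\eps/(4k)$ if $\log(1/v)\le k$. Otherwise $k=L$, and we set $\lambda=0$. In both cases $v^{-\lambda}\le e^{\eps/4}$. Define
\[
F(s)=\E^\pi_s\big[(1+\theta\tau)\mathbf 1_\cE\big],\qquad F(\top)=1,\qquad F(\bot)=0,\qquad W=F^{1-\lambda}.
\]
The length bound gives $V\le F\le(1+\eps/4)V$. Let $\overline F(s)=\oP_{s,\pi(s)}F$. Conditioning on the first step shows that $\overline F(s)=F(s)-\theta V(s)$. Hence
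\begin{equation}\label{eq:drift}
V(s)\le\overline F(s)\le(1-\theta/2)F(s).
\end{equation}
The function $W$ does not depend on the data. Except with probability $2Se^{-\ell}\le2\delta/5$, the second inequality of Lemma~\ref{lem:ucb} holds for $W$ at every pair $(s,\pi(s))$. We show that $\cT_+W\le W$ on this event.

\paragraph{Step 4: a one-step bound.} Fix $s$, and write $z=(s,\pi(s))$, $r=r(z)$ and $\gamma=\gamma(z)$. If $V(s)=0$, then $r=0$ and $\gamma W$ vanishes on $\cN_z$. In this case $(\cT_+W)(s)=0=W(s)$.

Suppose now that $V(s)>0$, and define
\[
w=\frac{F}{\overline F(s)},\qquad h=\oP_z(\sqrt w-1)^2,\qquad\kappa'=\max\{1,\gamma M_z(w)\},\qquad y=\frac\ell n\le\frac{\eps^2}{c\,\Gamma}.
\]
The weighted arithmetic--geometric mean inequality gives $w^{1-\lambda}\le(1-2\lambda)w+2\lambda\sqrt w$. Since $\oP_zw=1$ and $\oP_z\sqrt w=1-h/2$, we obtain
\[
\oP_zw^{1-\lambda}\le1-\lambda h.
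\]
Also $|w^{1-\lambda}-1|\le|w-1|$. Lemma~\ref{lem:onestep} therefore gives $\gamma\sigma_{P_z}(w^{1-\lambda})\le2\sqrt{\kappa'h}$. Moreover, $\gamma M_z(w^{1-\lambda})\le\kappa'$. Since $r+\gamma P_zW=\oP_zW$, Lemma~\ref{lem:ucb} yields
\begin{equation}\label{eq:xi}
r+\gamma\,\ucb_z(W)\le\overline F(s)^{1-\lambda}(1+\xi),\qquad\xi=-\lambda h+10\sqrt{\kappa'hy}+12\kappa'y.
\end{equation}

We claim that $\xi\le\theta/8=\eps/(32L)$ when $c$ is large enough. Under Assumption~\ref{as:nbr}, we have $\kappa'\le2\kappa$, because $F\le2V$ and $\overline F(s)\ge V(s)$. Under Assumption~\ref{as:p}, the set $\cN_z$ is the support of $P_z$, so Lemma~\ref{lem:onestep} gives $\kappa'\le\min\{1/p,2+2h/p\}$. There are three cases.

\begin{itemize}
\item \emph{Case 1: $\lambda>0$ and Assumption~\ref{as:nbr} holds.} Maximizing over $h\ge0$ gives
\[
\xi\le\frac{50\kappa y}{\lambda}+24\kappa y\le\frac{74\kappa y}{\lambda}\le\frac{296\,\eps}{cL}.
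\]
\item \emph{Case 2: $\lambda>0$ and Assumption~\ref{as:p} holds.} Here
\[
\xi\le-\lambda h+h\big(10\sqrt{2y/p}+24y/p\big)+10\sqrt{2hy}+24y.
\]
Since $\Gamma\ge k^2/p$, we have $y/p\le16\lambda^2/c$. The expression in parentheses is thus at most $\lambda/2$ for large $c$. Maximizing over $h$ and using $\Gamma\ge Lk$ gives
\[
\xi\le\frac{100y}{\lambda}+24y\le\frac{496\,\eps}{cL}.
\]
\item \emph{Case 3: $\lambda=0$.} Now $k=L$, so $\kappa'\le2\Gamma/L^2$ under either assumption. Using $h\le2$ gives
\[
\xi\le\frac{20\,\eps}{\sqrt c\,L}+\frac{24\,\eps^2}{cL^2}.
\]
\end{itemize}
This proves the claim.

\paragraph{Step 5: conclusion.} For large $c$ we also have $1/N\le\theta/8$. By \eqref{eq:drift}, \eqref{eq:xi} and $1-\lambda\ge1/2$,
\[
e^{1/N}\big(r+\gamma\,\ucb_z(W)\big)\le e^{\theta/4}(1-\theta/2)^{1/2}\,W(s)\le W(s).
\]
In addition, $u_{\min}\le e^{-B}\le V(s)\le W(s)$. The rounding bound \eqref{eq:round} now gives $(\cT_+W)(s)\le W(s)$. Lemma~\ref{lem:lattice}(a) implies $\hV\le W$. By Step 2 and Jensen's inequality,
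\[
V^{\hpi}(\rho)\le\rho W\le(\rho F)^{1-\lambda}\le(1+\eps/4)\,e^{\eps/4}\,v\le(1+\eps)v.
\]
The three exceptional events have total probability at most $\delta$.\qed

\section{Discussion}

Under a local condition on the dynamics, an event of probability $v$ can be controlled to relative accuracy with a sample size that depends on $v$ only through $\log(1/v)$. The relevant horizon is the length of the trajectories on which the event occurs under a single policy. Our upper and lower bounds agree up to logarithmic factors, which we have not optimized.

Several questions remain. Our avoidance theorem uses a generative model, and we have not identified the right coverage condition for offline avoidance. We also rely on samples from states that a trajectory would rarely reach. It would be useful to know what is possible when the learner can reset only to states it has already visited. Finally, the entropy budget does not use finiteness of the state space in an essential way, but the decoupling argument does. An extension to function approximation would need a replacement for that step.

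\appendix

\section{Proof of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:lcb}}

Write $n=N(z)$ and $\mu_0=P_zf$. If $\mu_0=0$, all observed values vanish almost surely and $\lcb_z(f)=0$. Assume $\mu_0>0$.

\paragraph{Upper inequality.} For each $\lambda\in\Lambda$, the product $\prod_i(1-\lambda+\lambda f(s'_i)/\mu_0)$ has mean one. By Markov's inequality, all these products are at most $e^\ell$, except with probability $|\Lambda|e^{-\ell}$. On that event, no $\mu\ge\mu_0$ belongs to the set defining $\lcb_z(f)$.

\paragraph{Lower inequality.} Put $\chi=\sigma_{P_z}(f)/\mu_0$ and $t=12\chi\sqrt{\ell/n}+32\ell/n$. We must show that $\lcb_z(f)\ge(1-t)\mu_0$. This is trivial if $t\ge1$, so assume $t<1$. Let $\mu=\mu_0/(1+t)$ and $X_i=f(s'_i)/\mu-1$. Then
\[
X_i\ge-1,\qquad\E X_i=t,\qquad\E X_i^2=t^2+(1+t)^2\chi^2\le t+4\chi^2.
\]
Let $\lambda_0=t/(4(t+4\chi^2))\le1/4$. The definition of $t$ gives $t^2\ge32(t+4\chi^2)\ell/n$, and so $\lambda_0t\ge8\ell/n$. In particular $\lambda_0\ge1/N$. We can therefore choose $\lambda\in\Lambda$ with $\lambda_0/2<\lambda\le\lambda_0$.

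For $a\ge-1/2$ we have $1/(1+a)\le1-a+2a^2$. Hence
\[
\E\frac1{1+\lambda X_i}\le1-\lambda t+2\lambda^2(t+4\chi^2)\le1-\frac{\lambda t}2\le e^{-2\ell/n}.
\]
Markov's inequality gives $\PP\big(\sum_i\log(1+\lambda X_i)\le\ell\big)\le e^{\ell}e^{-2\ell}=e^{-\ell}$. Outside this event, $\lcb_z(f)\ge\mu\ge(1-t)\mu_0$. Finally, $|\Lambda|+1\le2N$.\qed

\subsection{Proof of Lemma~\ref{lem:lattice}}

The iterates are nondecreasing, and each coordinate can increase fewer than $|\cG|$ times. This proves termination. If $\cT W\le W$, induction shows that every iterate is at most $W$, which proves (a).

For (b), let $u=\hV(s)$. The modified map is monotone and has $\hV$ as a fixed point. Applying (a) to that map gives $V^{s,u}\le\hV$. Consequently,
\[
(\cT V^{s,u})(s)\le(\cT\hV)(s)=u=V^{s,u}(s).
\]
At every other state, $\cT V^{s,u}$ and $V^{s,u}$ agree. Applying (a) to $\cT$ gives $\hV\le V^{s,u}$.\qed

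\subsection{Proof of Lemma~\ref{lem:ucb}}

Write $y=\ell/n$.

\paragraph{Monotonicity.} Fix $M>0$. On $[0,M]^{\cN_z}$, consider the function
\[
\psi_M(f)=\hP_zf+\sqrt{8y\Var_{\hP_z}(f)+64y^2M^2}.
\]
Its partial derivative with respect to $f(s')$ is
\[
\hP_z(s')\Bigg(1+\frac{8y\,\big(f(s')-\hP_zf\big)}{\sqrt{8y\Var_{\hP_z}(f)+64y^2M^2}}\Bigg).
\]
This is nonnegative, because $|f(s')-\hP_zf|\le M$. Let $0\le f\le f'$ and $M=M_z(f')$. If $M>0$, then $\ucb_z(f)\le\psi_M(f)\le\psi_M(f')=\ucb_z(f')$. If $M=0$, both bounds are zero.

\paragraph{First inequality.} Write $M=M_z(f)$ and $\sigma=\sigma_{P_z}(f)$. The empirical Bernstein inequality \citep[Theorem~4]{maurer2009} states that, with probability at least $1-2e^{-\ell}$,
\[
P_zf-\hP_zf\le\sqrt{\frac{2\Var_{\hP_z}(f)\,\ell}{n-1}}+\frac{7M\ell}{3(n-1)}.
\]
Since $n-1\ge n/2$ and $a+b\le\sqrt{2a^2+2b^2}$, the right-hand side is at most $\sqrt{8y\Var_{\hP_z}(f)+64y^2M^2}$.

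\paragraph{Second inequality.} Apply Bernstein's inequality to $f$ and to $(f-P_zf)^2$. The latter function has range at most $M^2$ and variance at most $M^2\sigma^2$ under $P_z$. With probability at least $1-2e^{-\ell}$,
\[
\hP_zf\le P_zf+\sigma\sqrt{2y}+My,\qquad
\Var_{\hP_z}(f)\le\hP_z(f-P_zf)^2\le(\sigma+M\sqrt y)^2.
\]
On this event,
\[
\ucb_z(f)\le P_zf+(\sqrt2+\sqrt8)\,\sigma\sqrt y+(9+\sqrt8)\,My,
\]
which implies the claim.\qed

\section{Proof of minimax lower bounds}\label{app:lower}

We prove Theorems~\ref{thm:lower} and~\ref{thm:lower-avoid} together. All instances are undiscounted reachability problems. There is a target state with $(r,\gamma)=(1,0)$ and a sink with $(r,\gamma)=(0,0)$. The remaining states belong to gadgets and have $(r,\gamma)=(0,1)$. Unused states are copies of the sink. States with $\gamma=0$ have self-loops as their transition laws.

\subsection{Construction of hard instances}

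A gadget has an entry state, a successful exit, and $b$ \emph{decision states}. Its transitions at decision state $j$ are affine in a parameter $x_j\in[0,1]$. An action is \emph{fast} if it has $x_j=1$, and \emph{slow} if it has $x_j=0$. Under a stationary policy, $x_j$ is the probability of playing a fast action. At other states, all actions are identical.

Let $g(x)$ be the probability of leaving through the successful exit, starting from the entry state. Both gadgets use parameters $\alpha>0$ and $0<\Delta\le1/(4b)$.

\paragraph{Gadget I.} There is a single state, so $b=1$. Given $4\alpha\le\beta\le1$, it exits successfully with probability $\alpha(1+\Delta x)$, stays in place with probability $1-\beta$, and otherwise moves to the sink. Then
\[
g(x)=\frac\alpha\beta(1+\Delta x).
\]
The time spent in the gadget is independent of the outcome and has mean $1/\beta$.

\paragraph{Gadget II.} The states are the integers strictly between $-2b$ and $2b$, and the entry state is $0$. Given $\alpha\le1/4$, state $j$ moves right with probability $\alpha(1+\Delta x_j)$, moves left with probability $\alpha(1-\Delta x_j)$, and otherwise stays in place. The decision states are $1,\dots,b$, and $x_j=0$ elsewhere. Position $2b$ is the successful exit, and position $-2b$ is the sink.

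We use the standard network formulas for birth-and-death chains \citep[Chapter~9]{levin2017}. For $-2b\le j<2b$, the edge $(j,j+1)$ has resistance
\[
R_j(x)=\prod_{1\le i\le\min\{j,b\}}\frac{1-\Delta x_i}{1+\Delta x_i}\ \in\ [1-2\Delta b,\,1]\subseteq[1/2,1].
\]
The success probability is $g(x)=2b/\sum_jR_j(x)\ge1/2$. From any other state of the gadget, it is at least $1/(4b)$.

The effective resistance from a state $j$ to the two ends is at most $b$, and the total conductance at $j$ is at most $4$. Taking the holding times into account, the expected number of visits to $j$ starting from $j$ is at most $4b/(2\alpha)$. This number is unchanged by conditioning on success. It bounds the conditional expected number of visits to $j$ from every starting state. So, from any state, the expected time in the gadget given success is at most $8b^2/\alpha$.

\paragraph{Two common properties.} In both gadgets,
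\begin{equation}\label{eq:sens}
\frac{g(x)}{g(x')}\ge1+\frac\Delta4\|x-x'\|_1\qquad\text{whenever }x\ge x'.
\end{equation}
This is immediate for Gadget I. For Gadget II, the logarithm of each factor of $R_j$ has derivative at most $-2\Delta$. Hence $R_j(x')\ge R_j(x)$ for every $j$. For the $b$ edges with $j\ge b$,
\[
R_j(x')-R_j(x)\ge R_j(x)\big(e^{2\Delta\|x-x'\|_1}-1\big)\ge\Delta\|x-x'\|_1.
\]
Summing over these edges and dividing by $\sum_jR_j(x)\le4b$ proves \eqref{eq:sens}.

Second, the fast and slow laws differ by $\alpha\Delta$ on two outcomes. Each of these outcomes has probability at least $3\alpha/4$ under both laws. The Kullback--Leibler divergence is at most the chi-square divergence, so in either direction it is at most
\[
\zeta=3\alpha\Delta^2.
\]

\paragraph{The instances.} Let $q\ge1$ be an integer with $qb\le S/8$, and set
\[
\Delta=\frac{64\,\eps}{qb}.
\]
Then $\Delta\le1/(4b)$, because $\eps\le1/256$. A \emph{chain} consists of $q$ copies of a gadget. The successful exit of each copy leads to the entry of the next, and the last one leads to the target. A chain uses at most $4qb\le S/2$ states. Take as many disjoint chains as fit into $S-2$ states, and let $\rho$ be uniform on their first entry states. The number $D$ of decision states is at least $(S-2)/8\ge S/16$.

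Each decision state $j$ has a hidden action $a^\star_j$. For attainment, it is the only fast action. For avoidance, it is the only slow action. In both cases, \eqref{eq:sens} shows that playing $a^\star$ is optimal. The supports of the transition laws do not depend on $a^\star$. We take them as the neighborhoods in Assumption~\ref{as:nbr}.

\subsection{Reduction to testing}

\begin{lemma}\label{lem:testing}
Draw $a^\star$ uniformly from $\cA^D$. Suppose that the expected number of samples taken at decision states is at most $DA/(256\zeta)$. Then the learner fails to achieve relative accuracy $\eps$ with probability at least $1/7$.
\end{lemma}

\begin{proof}
We use the averaging argument of \citet{auer2002}, with a truncation. Fix a decision state $j$ and all other hidden actions. Let $n_0=A/(32\zeta)$. Modify the learner so that it stops and returns an arbitrary policy just before its number of samples at $j$ would exceed $n_0$. Call its output $\hpi'$.

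Let $\PP_a$ be the law of the transcript when $a^\star_j=a$. Let $\PP_0$ be its law when all actions at $j$ have the nonoptimal transition law. The chain rule gives $\mathsf{KL}(\PP_0\|\PP_a)\le\zeta\,\E_0N(j,a)$. By Pinsker's and Jensen's inequalities,
\[
\frac1A\sum_a\E_a\hpi'(a\mid j)\le\frac1A+\sqrt{\frac{\zeta n_0}{2A}}\le\frac58.
\]
The original learner differs from the modified one only if it takes more than $n_0$ samples at $j$. By Markov's inequality, the probabilities of these events sum over $j$ to at most $D/8$. Therefore
\[
\phi=\frac1D\sum_j\big(1-\hpi(a^\star_j\mid j)\big)
\]
has mean at least $1/4$. Since $\phi\le1$, we obtain $\PP(\phi\ge1/8)\ge1/7$.

Let $\phi_i$ be the corresponding average within chain $i$, so that $\phi$ is the average of the $\phi_i$. Every chain has the same optimal value $v$. Multiplying \eqref{eq:sens} over the gadgets of chain $i$ shows that its value under $\hpi$ differs from $v$ by a factor of at least
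\[
1+\frac{\Delta qb}{4}\phi_i=1+16\eps\phi_i.
\]
For avoidance, averaging over the chains gives $V^{\hpi}(\rho)\ge(1+16\eps\phi)v$. For attainment, we have $1/(1+16\eps\phi_i)\le1-15\eps\phi_i$, and so $V^{\hpi}(\rho)\le(1-15\eps\phi)v$. In both cases the learner fails when $\phi\ge1/8$.
\end{proof}

Substituting the values of $D$, $\zeta$ and $\Delta$, we find that the learner fails with probability at least $1/7$ for some $a^\star$ whenever its expected number of samples at decision states is at most
\begin{equation}\label{eq:master}
c_0\,\frac{SA}{\eps^2}\cdot\frac{q^2b^2}{\alpha},
\end{equation}
where $c_0>0$ is universal.

\subsection{Choice of parameters}

Below, $\gtrsim$ hides universal constants. The lengths include the final step at the target.

\paragraph{Part (a).} Use Gadget I with
\[
q=\Big\lfloor\min\Big\{\frac{k}{\log\kappa},\frac L2,\frac S8\Big\}\Big\rfloor\ge1,\qquad\beta=\frac{2q}{L},\qquad\alpha=\frac\beta\kappa.
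\]
Each gadget succeeds with probability at least $1/\kappa$. Thus one step raises the value by at most a factor $\kappa$, and $v\ge\kappa^{-q}\ge e^{-k}$. The length is at most $1+q/\beta=1+L/2\le L$. Since $k\le\min\{L,S\}$,
\[
\frac{q^2}{\alpha}=\frac{\kappa Lq}{2}\gtrsim\frac{\kappa Lk}{\log\kappa}.
\]
The claim follows from \eqref{eq:master}.

\paragraph{Part (b).} First use Gadget I with
\[
q=\Big\lfloor\min\Big\{\frac{k}{\log(1/p)},\frac L2,\frac S8\Big\}\Big\rfloor\ge1,\qquad\beta=1,\qquad\alpha=p.
\]
All nonzero transition probabilities are at least $p$. The length is at most $q+1\le L$, and $v\ge p^q\ge e^{-k}$. Moreover,
\[
\frac{q^2}{\alpha}\gtrsim\frac{\min\{k,S\}^2}{p\log^2(1/p)}.
\]
This proves the claim if $k\ge S$. It also proves the claim if $L<8k/p$, since then $Lk+k^2/p\le9k^2/p$.

In the remaining case, $k<S$ and $L\ge8k/p$. Use Gadget II with
\[
\alpha=2p,\qquad q=\Big\lfloor\min\Big\{k,\frac S8\Big\}\Big\rfloor\ge1,\qquad b=\Big\lfloor\min\Big\{\sqrt{\frac{Lp}{8q}},\frac{S}{8q}\Big\}\Big\rfloor\ge1.
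\]
Again all nonzero transition probabilities are at least $p$. The length is at most $1+4qb^2/p\le1+L/2\le L$, and $v\ge2^{-q}\ge e^{-k}$. Since $q\ge k/16$ and $Lk\ge k^2/p$,
\[
\frac{q^2b^2}{\alpha}\gtrsim\min\Big\{Lq,\frac{S^2}{p}\Big\}\gtrsim\min\Big\{Lk+\frac{k^2}{p},\frac{S^2}{p}\Big\}.
\]
The claim again follows from \eqref{eq:master}.

In all these instances, every nonzero optimal value is at least $e^{-k}/(4b)\ge e^{-k}/S$. Parts (a) and (b) were proved for both objectives, so Theorem~\ref{thm:lower-avoid} follows.

\paragraph{Part (c).} Use the attainment instances of part (a) with $A=2$. Let $\db$ give mass $1/(CD)$ to each of the $2D$ pairs at decision states. Split the remaining mass, which is at least $1/2$, equally between the two pairs at the target. This distribution does not depend on $a^\star$.

Under the optimal policy, $m$ is constant on the decision states and vanishes on the sinks. Hence $m(s)/\|m\|_1\le1/D$ at each decision state, and $C^\pi\le\max\{C,4\}=C$. Offline sampling is a particular randomized sampling rule, with $2N/C$ expected samples at decision states. The claim follows from \eqref{eq:master} and the calculation in part (a).\qed

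\end{document}
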